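\documentclass[a4paper,10pt]{article}
\usepackage{enumerate}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\usepackage[english]{babel}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{axiom}{Axiom}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathbb G^N}
\newcommand{\VV}{\mathbb V^N}
\newcommand{\HH}{\mathbb H^N}
\newcommand{\DD}{\mathbb D}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{An ordinal characterization of weighted position values\\ for Network games with at least four players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted position value for Network games divides the Shapley value of each link between its two players in proportion to their weights. Kakoty, Borkotokey, Kumar and Bora characterize it by Component Balance and a linear equation between link contributions, whose coefficients are the given weights. We replace this equation by an ordinal axiom that contains no weights: if one player comes to depend more on the links of another, then the second comes to depend more on some link of the first. With at least four players, Efficiency and this axiom alone characterize the position values in which each player has a positive weight in each of her links. Linearity and the existence of the weights are conclusions of the theorem, which fails for two and for three players. Still with at least four players, anonymity then singles out the position value, and two further sign axioms single out the weighted position values with positive player weights. The main theorem extends to hypergraphs on $n\ge4$ players in which every pair is a feasible link and every feasible link has at most $n-2$ members.
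\end{abstract}

\section{Introduction}
Trade, joint research and the exchange of information are largely organized through bilateral relations. What a group produces in such settings depends on which relations are in place, and a rule for dividing the product should take them into account. The axiomatic approach compares such rules by the principles from which they can be derived.

For games with transferable utility (TU games), the standard rule is the Shapley value \cite{Shapley}, and its standard asymmetric versions are the weighted Shapley values \cite{Kalai}. Myerson \cite{Myerson77} restricts cooperation in a TU game by a graph, which gives a \textit{communication situation}. In the \textit{Network games} of Jackson and Wolinsky \cite{JW}, the worth is attached to the network itself. The position value \cite{Meessen,Borm} gives each link its Shapley value and lets the two players of the link share this amount equally. Slikker \cite{Slikker05} characterizes it for communication situations by Component Balance and Balanced Link Contributions, a link version of the balanced contributions axiom of \cite{Myerson80}. Van den Nouweland and Slikker \cite{Nouweland} characterize it for Network games by means of Additivity and Link Anonymity. Manuel, Ortega and del Pozo \cite{Manuel} use marginality, and retain Balanced Link Contributions for necessary players only.

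Weighted position values for communication situations are studied by Kamijo and Kongo \cite{Kamijo} and by Ghintran \cite{Ghintran}. Kakoty, Borkotokey, Kumar and Bora \cite{Kakoty} define a weighted position value $Y^w$ for Network games and extend the characterizations of \cite{Slikker05} and \cite{Nouweland} to it. In these results the weights are given in advance, and one of the axioms is a linear equation with coefficients computed from them. Such a result cannot explain why a rule should have weights at all, or why the effects of the links of a player should be added up.

We show that both features follow from an ordinal principle. Call the contribution of a link to a player the amount that she loses when the link is deleted. Suppose that the network or the value function changes, that every link of $j$ then contributes at least as much to $i$ as before, and that one of them contributes more. The \textit{Ordinal Balanced Link Contributions Property} asks that some link of $i$ then contribute more to $j$. It does not say which link, or by how much, and it follows from the weighted axiom of \cite{Kakoty} for every choice of positive weights. For a fixed set of $n\geq4$ players, we prove the following results.
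\begin{itemize}
\item Efficiency and the ordinal axiom characterize the position values with a positive weight for each player in each of her links (Theorem~\ref{thm:main}). We assume no additivity, marginality, continuity, symmetry or null link axiom. The bound $n\ge4$ is sharp.
\item For given positive weights, the equation used in \cite{Kakoty} need then be imposed only in the unanimity games of paths with one or two links (Corollary~\ref{cor:given}). The position value is the only anonymous rule that satisfies our two axioms (Corollary~\ref{cor:position}).
\item The class of the values $Y^w$ with positive $w$ has two characterizations in which no weight appears, one for each characterization in \cite{Kakoty} (Theorem~\ref{thm:class}).
\end{itemize}

The closest work in method concerns TU games. Casajus \cite{Casajus17,Casajus21} keeps only the signs in the balanced contributions axiom, and obtains the positively weighted Shapley values from this relaxation, efficiency and marginality. Casajus and Yokote \cite{CY} dispense with additivity through a sign axiom that compares two games; see also \cite{Casajus26}. We borrow both ideas. The new difficulty in a network is that the dependence of one player on another is a vector, with one entry for each link. These vectors are only partially ordered, and the proof has to construct the way in which their entries are aggregated.

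\begin{example}
Suppose that researcher $2$ collaborates with researchers $1$ and $3$, and that the credit for a paper is split equally among its authors. At first, the link $12$ produces a paper worth $4$ and the link $23$ produces nothing. The link $12$ contributes $2$ to each of its players. Now let this paper be replaced by one that is worth $6$ and needs both links. The link $12$ still contributes $2$ to each of its players, but the contribution of the link $23$ to researcher $1$ rises from $0$ to $2$. Thus $1$ depends more on $2$ than before, while $2$ depends on $1$ exactly as before. Our axiom excludes this. The position value divides the new paper as $(3/2,3,3/2)$, so that researcher $2$ has more at stake in the link $12$.
\end{example}

Section 2 collects the notation and the earlier results. Section 3 contains the characterizations, Section 4 extends the main theorem to a class of hypergraphs, and Section 5 concludes.

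\section{Preliminaries}
The player set $N=\{1,\dots,n\}$ is fixed. We omit the braces around singletons when no confusion can arise. The following notions are standard, see \cite{JW,Nouweland,Kakoty}.
\begin{itemize}
\item \textit{Networks}\\
A link $ij$ is a set of two distinct players. The set of all links is $g_N$, and $L_i$ is the set of all links that contain $i$. A network is a subset $g$ of $g_N$, and $\GG$ is the set of networks. We put $g_i=g\cap L_i$, $N(g)=\{i: g_i\ne\emptyset\}$, and $g|_T=\{l\in g: l\subseteq T\}$ for $T\subseteq N$.

\item \textit{Components}\\
A network $h$ is connected if it is nonempty and any two players of $N(h)$ are joined by a path in $h$. The components of $g$ are its maximal connected subnetworks.

\item \textit{Value functions}\\
The space $\VV$ consists of the functions $v\colon\GG\to\R$ with $v(\emptyset)=0$. The subspace $\HH$ consists of the component additive ones, for which $v(g)$ is the sum of the worths of the components of $g$. For $h\neq\emptyset$, let $u_h(g)=1$ if $h\subseteq g$ and $u_h(g)=0$ otherwise. Every $v\in\VV$ has the unique expansion
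\[
v=\sum_{h\ne\emptyset}\lambda_h(v)u_h,\qquad \lambda_h(v)=\sum_{h'\subseteq h}(-1)^{|h|-|h'|}v(h').
\]
If $h$ is connected, then $u_h\in\HH$. By the next lemma, these functions form a basis of $\HH$.
\begin{lemma}[\cite{Nouweland}, Lemma 1]\label{lem:basis}
If $v\in\HH$ and $h$ has more than one component, then $\lambda_h(v)=0$.
\end{lemma}

\item \textit{Allocation rules}\\
Throughout, the domain $\DD$ is either $\HH$ or $\VV$, and our results hold for both. A situation is a pair $(g,v)\in\GG\times\DD$. An allocation rule is a map $Y\colon\GG\times\DD\to\R^N$ with $Y_i(g,v)=0$ for $i\notin N(g)$. The contribution of the link $l$ to player $i$ is
\[
\Delta_lY_i(g,v)=Y_i(g,v)-Y_i(g\setminus l,v),
\]
which is zero when $l\notin g$.

\item \textit{Efficiency and Component Balance}\\
Efficiency requires $\sum_{i\in N}Y_i(g,v)=v(g)$. Component Balance requires $\sum_{i\in N(h)}Y_i(g,v)=v(h)$ for $v\in\HH$ and each component $h$ of $g$. On $\HH$, the second property implies the first.

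\item \textit{Additivity and the Superfluous Link Property}\\
Additivity requires $Y(g,v+v')=Y(g,v)+Y(g,v')$. A link $l\in g$ is superfluous in $(g,v)$ if $v(h)=v(h\setminus l)$ for all $h\subseteq g$. The Superfluous Link Property requires $Y(g,v)=Y(g\setminus l,v)$ for every such link.

\item \textit{The weighted position value}\\
For $w\in\R^N_{++}$ and $l=ij$, put $w^i_l=w_i/(w_i+w_j)$. The weighted position value of \cite{Kakoty} is
\[
Y^w_i(g,v)=\sum_{l\in g_i}w^i_l\sum_{h\subseteq g:\,l\in h}\frac{\lambda_h(v)}{|h|}.
\]
Equal weights give the position value. A zero weight is also permitted in \cite{Kakoty}, but all weights in this paper are positive.

\item \textit{Weighted Link Anonymity}\\
The function $v$ is link anonymous on $g$ if, for $h\subseteq g$, the worth $v(h)$ depends only on $|h|$. The axiom requires that in every such situation there be an $\alpha\in\R$ with $Y_i(g,v)=\alpha\sum_{l\in g_i}w^i_l$ for all $i$.

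\item \textit{Weighted Balanced Link Contributions Property}\\
This axiom requires $\sum_{l\in g_j}w^j_l\Delta_lY_i(g,v)=\sum_{l\in g_i}w^i_l\Delta_lY_j(g,v)$ for all players $i,j$ and all situations.
\end{itemize}
Our starting point is the following pair of results.
\begin{theorem}[\cite{Kakoty}, Theorems 2 and 3]\label{thm:source}
\textit{Let $w$ be given. On $\VV$, the value $Y^w$ is characterized by Efficiency, Additivity, the Superfluous Link Property and Weighted Link Anonymity. On $\HH$, it is characterized by Component Balance and the Weighted Balanced Link Contributions Property.}
\end{theorem}

\section{Position values with endogenous weights}
A \textit{weight system} $\theta$ assigns a number $\theta^i_l>0$ to each player $i$ and each link $l\in L_i$. For a network $h$, put $\theta^i(h)=\sum_{l\in h_i}\theta^i_l$ and $\theta(h)=\sum_{i\in N}\theta^i(h)$. The position value with weight system $\theta$ is
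\begin{equation}\label{eq:P}
P^\theta_i(g,v)=\sum_{\emptyset\ne h\subseteq g}\frac{\theta^i(h)}{\theta(h)}\lambda_h(v)=\sum_{l\in g_i}\theta^i_l\,x_l,
\qquad\text{where}\quad x_l=\sum_{h\subseteq g:\,l\in h}\frac{\lambda_h(v)}{\theta(h)}.
\end{equation}
In words, each link receives its weighted Shapley value for the link weights $\theta(l)$, and the players of $l=ij$ share this amount in the ratio $\theta^i_l:\theta^j_l$. The combination of these two asymmetries goes back to Kamijo and Kongo \cite{Kamijo}. The choice $\theta^i_l=w^i_l$ gives $\theta(h)=|h|$ and $P^\theta=Y^w$.

\subsection{Characterization}
Our main axiom uses only the order in which link contributions stand.
\begin{axiom}\textbf{Ordinal Balanced Link Contributions Property:}
Let $i\neq j$, and let $(g,v)$ and $(g',v')$ be two situations. If
\[
\Delta_lY_i(g,v)\ge\Delta_lY_i(g',v')\quad\text{for all } l\in L_j,
\]
with at least one strict inequality, then $\Delta_lY_j(g,v)>\Delta_lY_j(g',v')$ for some $l\in L_i$.
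\end{axiom}
\noindent We call it \textit{Ordinal Balance} for short. We first check that the values $P^\theta$ satisfy it. The computation is the usual one for balanced link contributions \cite{Slikker05,Kamijo}.

\begin{lemma}\label{lem:exist}
Every $P^\theta$ satisfies Efficiency, Component Balance, Additivity and the Superfluous Link Property. It also satisfies
\begin{equation}\label{eq:balance}
\sum_{l\in L_j}\theta^j_l\,\Delta_lY_i(g,v)=\sum_{l\in L_i}\theta^i_l\,\Delta_lY_j(g,v)\qquad\text{for all $i\ne j$ and all $(g,v)$.}
\end{equation}
Any rule $Y$ that satisfies Eq.~\eqref{eq:balance} for some weight system satisfies Ordinal Balance.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:P}, each dividend $\lambda_h(v)$ with $h\subseteq g$ is divided among $N(h)$ in fixed shares that add up to one. This gives Efficiency and Additivity, and with Lemma~\ref{lem:basis} it gives Component Balance. If $l$ is superfluous in $(g,v)$ and $l\in h\subseteq g$, the terms of $\lambda_h(v)$ cancel in pairs. This gives the Superfluous Link Property. Next,
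\[
\sum_{l\in L_j}\theta^j_l\,\Delta_lP^\theta_i(g,v)=\sum_{\emptyset\neq h\subseteq g}\frac{\theta^i(h)\theta^j(h)}{\theta(h)}\lambda_h(v),
\]
which is symmetric in $i$ and $j$. Finally, under the hypothesis of Ordinal Balance, the left side of Eq.~\eqref{eq:balance} is larger at $(g,v)$ than at $(g',v')$. Hence so is some term of the right side.
\end{proof}

For the converse we restate the axiom geometrically. For $i\ne j$, let $E_{ij}=\R^{L_j}\times\R^{L_i}$ and
\[
c_{ij}(g,v)=\Big(\big(\Delta_lY_i(g,v)\big)_{l\in L_j}\,;\,\big(\Delta_lY_j(g,v)\big)_{l\in L_i}\Big)\in E_{ij}.
\]
Let $S_{ij}$ be the set of these vectors over all situations. It contains $0=c_{ij}(\emptyset,v)$. Call $(x;y)\in E_{ij}$ \textit{one-sided} if it is nonzero and either $x\ge0\ge y$ or $x\le0\le y$, coordinatewise. Ordinal Balance for the pairs $(i,j)$ and $(j,i)$ says exactly that no difference of two members of $S_{ij}$ is one-sided. We shall prove that $S_{ij}$ is a hyperplane.

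For a network $g$ and $z\in\R^N$, put
\[
e_{ij}(g,z)=(z_i\mathbf 1_{g_j}\,;\,z_j\mathbf 1_{g_i})\in E_{ij},
\]
where $\mathbf 1$ denotes an indicator vector. Let $\sgn$ take the values $-1$, $0$ and $1$. If $i,j\in N(g)$ and $\sgn z_i\ne\sgn z_j$, then $e_{ij}(g,z)$ is one-sided. Therefore, under Ordinal Balance,
\begin{equation}\label{eq:sign}
i,j\in N(g)\ \text{ and }\ e_{ij}(g,z)\in S_{ij}-S_{ij}\quad\Longrightarrow\quad \sgn z_i=\sgn z_j .
\end{equation}

\textit{In Lemmas~\ref{lem:compare}--\ref{lem:weights}, we assume that $n\ge4$ and that $Y$ satisfies Efficiency and Ordinal Balance.}

A \textit{candidate} for $v\in\DD$ is a map $X\colon\GG\to\R^N$ such that, for all $g$, we have $\sum_iX_i(g)=v(g)$ and $X_i(g)=0$ for $i\notin N(g)$. We define $c^X_{ij}(g)$ in the same way as $c_{ij}(g,v)$, with $X$ in place of $Y(\cdot,v)$. The next lemma is a sign version of the uniqueness argument in \cite{Myerson80,Slikker05}. It allows us to confirm a guess about one value function by finding its contribution vectors in other situations.

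\begin{lemma}\label{lem:compare}
Let $v\in\DD$.
\begin{enumerate}[(a)]
\item If $v$ vanishes on all subnetworks of $g$, then $Y(g,v)=0$.
\item Let $X$ be a candidate for $v$. Suppose that for every nonempty $g$, either $X(g)=Y(g,v)$, or there is an $i\in N(g)$ with $c^X_{ij}(g)\in S_{ij}$ for all $j\in N(g)\setminus i$. Then $X=Y(\cdot,v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction on $|g|$, the empty network being trivial. Put $z=Y(g,v)$. By the induction hypothesis, $c_{ij}(g,v)-0=e_{ij}(g,z)$. By \eqref{eq:sign}, the numbers $z_i$ with $i\in N(g)$ have a common sign. Their sum is zero, so $z=0$.

(b) Otherwise, take a minimal $g$ with $z=Y(g,v)-X(g)\ne0$. Then $g$ is nonempty, and there is a player $i$ as in the hypothesis. By minimality, $c_{ij}(g,v)-c^X_{ij}(g)=e_{ij}(g,z)$. Hence $\sgn z_j=\sgn z_i$ for all $j\in N(g)$. These numbers again have sum zero, so $z=0$, a contradiction.
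\end{proof}

For a connected network $h$ and $t\in\R$, put $\phi^h(t)=Y(h,tu_h)$ and $p^h=\phi^h(1)$.

\begin{lemma}\label{lem:unanimity}
Let $h$ be connected. For all $g$, $t$ and $i\ne j$,
\begin{equation}\label{eq:unanimity}
Y(g,tu_h)=u_h(g)\,\phi^h(t)\qquad\text{and}\qquad c_{ij}(g,tu_h)=u_h(g)\,e_{ij}(h,\phi^h(t)).
\end{equation}
For $i\in N(h)$, we have $\phi^h_i(0)=0$, and $0<\phi^h_i(t)-\phi^h_i(s)\le t-s$ whenever $s<t$. In particular, $\phi^h$ is continuous and $p^h_i>0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:compare}(a), $\phi^h(0)=0$ and $Y(h\setminus l,tu_h)=0$ for $l\in h$. Hence $e_{ij}(h,\phi^h(t))=c_{ij}(h,tu_h)\in S_{ij}$. The candidate $X(g)=u_h(g)\phi^h(t)$ for $tu_h$ has $c^X_{ij}(g)=u_h(g)e_{ij}(h,\phi^h(t))\in S_{ij}$. So Lemma~\ref{lem:compare}(b) gives Eq.~\eqref{eq:unanimity}. By \eqref{eq:sign}, the numbers $\phi^h_i(t)-\phi^h_i(s)$ with $i\in N(h)$ have a common sign, and by Efficiency their sum is $t-s$.
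\end{proof}

For $T\subseteq N$, let $\mathbb H_T$ be the span of the functions $u_h$ with $h$ connected and $N(h)=T$. We next show that $Y$ is additive across these subspaces.

\begin{lemma}\label{lem:split}
The following hold for every network $g$.
\begin{enumerate}[(a)]
\item If $v\in\sum_{T'\subseteq T}\mathbb H_{T'}$, then $Y(g,v)=Y(g|_T,v)$, and $c_{mj}(g,v)=0$ for all $m\notin T$ and $j\neq m$.
\item If $v=\sum_{T\subseteq N}v_T$ with $v_T\in\mathbb H_T$, then $Y(g,v)=\sum_{T\subseteq N}Y(g,v_T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $v(g)=v(g|_T)$, the map $X(g)=Y(g|_T,v)$ is a candidate for $v$. Let $m\notin T$. Then $X_m$ is identically zero, and deleting a link of $m$ does not change $X$. So $c^X_{mj}(g)=0\in S_{mj}$ for all $j\ne m$. For each $g$, either $N(g)$ contains such a player $m$, or $g=g|_T$ and $X(g)=Y(g,v)$. Thus Lemma~\ref{lem:compare}(b) applies.

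(b) We use induction on the number of nonzero terms $v_T$. If there is at most one, the claim follows from $Y(g,0)=0$. Otherwise, some player $m$ belongs to some, but not all, of the sets $T$ with $v_T\ne0$. Put
\[
v'=\sum_{T\ni m}v_T,\qquad v''=\sum_{T\not\ni m}v_T,\qquad X(g)=Y(g,v')+Y(g,v'').
\]
Then $X$ is a candidate for $v$. If $m\in N(g)$, part (a) for the set $N\setminus m$ gives $c^X_{mj}(g)=c_{mj}(g,v')\in S_{mj}$ for all $j\neq m$. If $m\notin N(g)$, then $v'$ vanishes on the subnetworks of $g$, and so does $Y(\cdot,v')$ by Lemma~\ref{lem:compare}(a). In this case $c^X_{ij}(g)=c_{ij}(g,v'')\in S_{ij}$ for all $i\ne j$. By Lemma~\ref{lem:compare}(b), $Y(\cdot,v)=X$. The induction hypothesis applies to both $v'$ and $v''$.
\end{proof}

Call a network $h$ \textit{intermediate} if it is connected and $3\le|N(h)|\le n-1$. Since $n\ge4$, every path with two links is intermediate. The next lemma is the main step. Given two players of $h$, we attach an outsider to a third player of $h$. The two players have the same links in the new network as in $h$, but its unanimity function lies in a different subspace $\mathbb H_T$, so that Lemma~\ref{lem:split} becomes available.

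\begin{lemma}\label{lem:linear}
If $v=\sum_ht_hu_h$, where $h$ ranges over the intermediate networks, then $Y(g,v)=\sum_ht_hu_h(g)p^h$ for all $g$. Consequently, $S_{ij}$ contains the linear space
\[
M_{ij}=\operatorname{span}\{e_{ij}(h,p^h): h\text{ is intermediate}\}.
\]
\end{lemma}
\begin{proof}
Fix an intermediate $h$, put $T=N(h)$, and fix $i\in T$ and $m\notin T$. We claim that
\begin{equation}\label{eq:translate}
Y(g,v+tu_h)=Y(g,v)+u_h(g)\,\phi^h(t)\qquad\text{for all } g\in\GG,\ v\in\mathbb H_T,\ t\in\R.
\end{equation}

For each $j\in T\setminus i$, choose $k(j)\in T\setminus\{i,j\}$, let $l(j)$ be the link between $k(j)$ and $m$, and put $h(j)=h\cup l(j)$. This network is connected and has the player set $T\cup m$. Players $i$ and $j$ have the same links in it as in $h$. By Lemma~\ref{lem:unanimity}, there is an $\varepsilon>0$ such that the range of $\phi^{h(j)}_i$ contains $[-\varepsilon,\varepsilon]$ for every $j\in T\setminus i$. Note that $\varepsilon$ does not depend on $g$ or $v$.

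Let $|t|\le\varepsilon$. Since $|\phi^h_i(t)|\le|t|$, there are numbers $s_j$ with $\phi_i^{h(j)}(s_j)=\phi^h_i(t)$. The vectors $e_{ij}(h(j),\phi^{h(j)}(s_j))$ and $e_{ij}(h,\phi^h(t))$ belong to $S_{ij}$, and their difference is $e_{ij}(h,\phi^{h(j)}(s_j)-\phi^h(t))$. By \eqref{eq:sign}, $\phi^{h(j)}_j(s_j)=\phi^h_j(t)$. Therefore
\begin{equation}\label{eq:twin}
e_{ij}\big(h(j),\phi^{h(j)}(s_j)\big)=e_{ij}\big(h,\phi^h(t)\big).
\end{equation}

Let $X(g)$ be the right side of Eq.~\eqref{eq:translate}, which is a candidate for $v+tu_h$. If $h\not\subseteq g$, then $X$ agrees with $Y(\cdot,v)$ on the subnetworks of $g$, so the condition of Lemma~\ref{lem:compare}(b) holds at $g$. If $h\subseteq g$, then $i\in N(g)$ and
\[
c^X_{ij}(g)=c_{ij}(g,v)+e_{ij}(h,\phi^h(t))\qquad\text{for all } j\ne i.
\]
For $j\notin T$ the last term is zero, so $c^X_{ij}(g)\in S_{ij}$. For $j\in T\setminus i$, put $g'=g\cup l(j)$. Lemma~\ref{lem:split}(a) gives $c_{ij}(g,v)=c_{ij}(g',v)$. By Eqs.~\eqref{eq:twin} and \eqref{eq:unanimity}, and then Lemma~\ref{lem:split}(b),
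\[
c^X_{ij}(g)=c_{ij}(g',v)+c_{ij}(g',s_ju_{h(j)})=c_{ij}(g',v+s_ju_{h(j)})\in S_{ij}.
\]
So Lemma~\ref{lem:compare}(b) proves Eq.~\eqref{eq:translate} for $|t|\le\varepsilon$.

For arbitrary $t$, take a positive integer $q\ge|t|/\varepsilon$. Adding $(t/q)u_h$ in $q$ steps gives
\[
Y(g,v+tu_h)=Y(g,v)+u_h(g)\,q\,\phi^h(t/q).
\]
The case $v=0$, $g=h$ shows that $q\phi^h(t/q)=\phi^h(t)$. This proves the claim.

With $v=su_h$ and $g=h$, Eq.~\eqref{eq:translate} says that $\phi^h$ is additive. As it is continuous, $\phi^h(t)=tp^h$. The formula of the lemma now follows from Eq.~\eqref{eq:translate} within each $\mathbb H_T$, and from Lemma~\ref{lem:split}(b) across these subspaces. It gives $c_{ij}(g_N,\sum_ht_hu_h)=\sum_ht_he_{ij}(h,p^h)$, so $M_{ij}\subseteq S_{ij}$.
\end{proof}

\begin{lemma}\label{lem:hyperplane}
For each pair $\{i,j\}$ of distinct players, there are $a^{ji}\in\R_{++}^{L_j}$ and $a^{ij}\in\R_{++}^{L_i}$ such that
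\begin{equation}\label{eq:hyperplane}
S_{ij}=\{(x;y)\in E_{ij}: a^{ji}\cdot x=a^{ij}\cdot y\}.
\end{equation}
\end{lemma}
\begin{proof}
Since $0\in M_{ij}\subseteq S_{ij}$, the space $M_{ij}$ contains no one-sided vector. In particular, it does not contain the unit vector $d$ of the coordinate $\Delta_{ij}Y_i$. We first show that
\begin{equation}\label{eq:span}
M_{ij}+\R d=E_{ij}.
\end{equation}
Let $k\notin\{i,j\}$. For the three paths $h=\{ik,jk\}$, $\{ij,jk\}$ and $\{ij,ik\}$, the vectors $e_{ij}(h,p^h)$ are supported on the four coordinates $(\Delta_{ij}Y_i,\Delta_{jk}Y_i\,;\,\Delta_{ij}Y_j,\Delta_{ik}Y_j)$. Their sign patterns there are, respectively,
\[
(0,+\,;\,0,+),\qquad(+,+\,;\,+,0),\qquad(+,0\,;\,+,+).
\]
Suppose that a linear combination with coefficients $\alpha,\beta,\gamma$ vanishes. The first, second and fourth coordinates give $\sgn\beta=-\sgn\gamma$, $\sgn\alpha=-\sgn\beta$ and $\sgn\alpha=-\sgn\gamma$, so $\alpha=\beta=\gamma=0$. Thus the three vectors are independent. Since $d\notin M_{ij}$, they and $d$ span the space of these four coordinates. Every coordinate of $E_{ij}$ occurs for some $k$, and Eq.~\eqref{eq:span} follows.

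Hence $M_{ij}$ is a hyperplane. Any $c\in S_{ij}$ can be written as $c'+td$ with $c'\in M_{ij}\subseteq S_{ij}$. The difference $td$ is not one-sided, so $t=0$. Thus $S_{ij}=M_{ij}$ is the kernel of a linear form $a^{ji}\cdot x-a^{ij}\cdot y$. This form has no zero on the convex set $\{(x;y)\ne0:x\ge0\ge y\}$, so we may take it to be positive there. Evaluating it on the signed unit vectors in this set shows that all entries of $a^{ji}$ and $a^{ij}$ are positive.
\end{proof}

So far, the coefficients $a^{ij}$ on the links of player $i$ may depend on the partner $j$. The fourth player is used once more to remove this dependence.

\begin{lemma}\label{lem:weights}
There is a weight system $\theta$ such that, for all $i\ne j$,
\[
S_{ij}=\Big\{(x;y)\in E_{ij}:\sum_{l\in L_j}\theta^j_lx_l=\sum_{l\in L_i}\theta^i_ly_l\Big\}.
\]
\end{lemma}
\begin{proof}
Write $a^{ij}(h)=\sum_{l\in h_i}a^{ij}_l$. Let $h$ be connected with $N(h)=N$. Since $e_{ij}(h,p^h)\in S_{ij}$ and all entries of $p^h$ are positive,
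\begin{equation}\label{eq:ratio}
\frac{p^h_i}{p^h_j}=\frac{a^{ij}(h)}{a^{ji}(h)}.
\end{equation}
Multiplying these equations around three distinct players $i,j,k$, we get
\begin{equation}\label{eq:triple}
\frac{a^{ij}(h)}{a^{ik}(h)}=\frac{a^{ji}(h)\,a^{kj}(h)}{a^{jk}(h)\,a^{ki}(h)}.
\end{equation}
The right side depends only on $h_j$ and $h_k$. Fix $m\notin\{i,j,k\}$ and let $l\in L_i\setminus im$. Apply Eq.~\eqref{eq:triple} to $h=(g_N\setminus L_i)\cup l$ and to $h\cup im$. The two right sides agree, so
\[
\frac{a^{ij}_l}{a^{ik}_l}=\frac{a^{ij}_l+a^{ij}_{im}}{a^{ik}_l+a^{ik}_{im}},\qquad\text{and hence}\qquad\frac{a^{ij}_l}{a^{ik}_l}=\frac{a^{ij}_{im}}{a^{ik}_{im}}.
\]
Thus the vectors $a^{ij}$ and $a^{ik}$ are proportional. It follows that the positive number
\[
\theta^i_l=\frac{p_i^{g_N}}{a^{ij}(g_N)}\,a^{ij}_l
\]
does not depend on $j$. By Eq.~\eqref{eq:ratio}, $p_i^{g_N}/a^{ij}(g_N)=p_j^{g_N}/a^{ji}(g_N)$. Multiplying the equation in \eqref{eq:hyperplane} by this common factor gives the assertion.
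\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
\textit{Let $n\ge4$, and let $\DD$ be $\HH$ or $\VV$. An allocation rule on $\GG\times\DD$ satisfies Efficiency and the Ordinal Balanced Link Contributions Property if and only if it equals $P^\theta$ for some weight system $\theta$. The weight system is unique up to a common positive factor, and is determined by the payoffs in the situations $(h,u_h)$ where $h$ is a path with one or two links.}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:exist}, every $P^\theta$ satisfies the two axioms. Conversely, let $Y$ satisfy them, take $\theta$ from Lemma~\ref{lem:weights}, and let $v\in\DD$. The map $X=P^\theta(\cdot,v)$ is a candidate for $v$. By Eq.~\eqref{eq:balance} and Lemma~\ref{lem:weights}, $c^X_{ij}(g)\in S_{ij}$ for all $g$ and all $i\neq j$. Lemma~\ref{lem:compare}(b) gives $Y(\cdot,v)=P^\theta(\cdot,v)$.

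For $h=\{ij\}$, the ratio of the payoffs of $i$ and $j$ in $(h,u_h)$ is $\theta^i_{ij}/\theta^j_{ij}$. For $h=\{ij,jk\}$, the ratio of the payoffs of $i$ and $k$ is $\theta^i_{ij}/\theta^k_{jk}$. Any two links are joined by a chain of adjacent links, so these ratios determine $\theta$ up to a common factor.
\end{proof}

The first consequence concerns given weights. For $n\ge4$ and positive $w$, it contains the second statement of Theorem~\ref{thm:source}, because each of its hypotheses follows from one of the two axioms used there.

\begin{corollary}\label{cor:given}
\textit{Let $n\ge4$ and $w\in\R^N_{++}$. The value $Y^w$ is the only rule that satisfies Efficiency, Ordinal Balance, and the Weighted Balanced Link Contributions Property in the situations $(h,u_h)$ where $h$ is a path with one or two links. The same holds with Weighted Link Anonymity imposed in these situations instead.}
\end{corollary}
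\begin{proof}
By Theorem~\ref{thm:main}, the first two axioms mean that $Y=P^\theta$ for some $\theta$. For such a rule, $Y(h\setminus l,u_h)=0$ for $l\in h$. Hence either weighted axiom, at $(h,u_h)$, says that the payoffs are proportional to the numbers $\sum_{l\in h_i}w^i_l$. By Efficiency, this is equivalent to $Y(h,u_h)=Y^w(h,u_h)$. The last part of Theorem~\ref{thm:main} completes the proof.
\end{proof}

A rule is \textit{anonymous} if relabelling the players in a situation relabels their payoffs in the same way. In the next result, the proportionality of payoffs to degrees, which Link Anonymity postulates, is part of the conclusion.

\begin{corollary}\label{cor:position}
\textit{For $n\ge4$, the position value is the only anonymous rule that satisfies Efficiency and Ordinal Balance.}
\end{corollary}
\begin{proof}
The position value has these properties. An anonymous $P^\theta$ gives equal payoffs to the two ends of a path $h$ in $(h,u_h)$. All the ratios in the proof of Theorem~\ref{thm:main} then equal one, so $\theta$ is constant.
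\end{proof}

Call \textit{Sign Balance} the special case $g'=\emptyset$ of Ordinal Balance. It says that no vector $c_{ij}(g,v)$ is one-sided, and is a link analogue of the axiom of \cite{Casajus17}.

\begin{corollary}\label{cor:sign}
\textit{For $n\ge4$, a rule satisfies Efficiency, Additivity, the Superfluous Link Property and Sign Balance if and only if it equals $P^\theta$ for some weight system $\theta$.}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:exist} and Theorem~\ref{thm:main}, it suffices to derive Ordinal Balance from the four axioms. The proof of Lemma~\ref{lem:compare}(a) uses only Efficiency and Sign Balance. Together with Additivity, it shows that $Y(f,v)$ depends only on the worths of the subnetworks of $f$. For a situation $(g,v)$, define $v^g(f)=v(f\cap g)$. Then $v^g=\sum_{\emptyset\ne h\subseteq g}\lambda_h(v)u_h\in\DD$. The links outside $g$ are superfluous for $v^g$, so
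\[
Y(f,v^g)=Y(f\cap g,v^g)=Y(f\cap g,v)\qquad\text{for all } f\in\GG.
\]
Hence $c_{ij}(g_N,v^g)=c_{ij}(g,v)$. By Additivity, $c_{ij}(g,v)-c_{ij}(g',v')=c_{ij}(g_N,v^g-(v')^{g'})$, and this vector is not one-sided.
\end{proof}

\begin{remark}\label{rem:sharp}
Theorem~\ref{thm:main} fails for $n=2$ and for $n=3$. For $n=2$, let the two players of a link of worth $t$ receive $t/2+(\sin t)/4$ and $t/2-(\sin t)/4$. Both functions are strictly increasing and vanish at $0$. So the rule satisfies the two axioms, but it is not linear.

For $n=3$, divide the dividend of a single link or of the triangle equally among its players. Divide the dividend of a path with two links in the shares $(1/5,3/5,1/5)$, with $3/5$ for the centre. This rule is efficient and linear. For $\{i,j,k\}=N$ it satisfies
\[
\Delta_{ij}Y_i+2\Delta_{jk}Y_i=\Delta_{ij}Y_j+2\Delta_{ik}Y_j .
\]
Indeed, at $(g,u_h)$ with $h\subseteq g$, both sides equal $1/2$ for $h=\{ij\}$, $0$ for the other single links, $3/5$ for the paths centred at $i$ or $j$, $2/5$ for the path centred at $k$, and $1$ for the triangle. Both sides vanish when $h\not\subseteq g$. Ordinal Balance follows as in Lemma~\ref{lem:exist}. The rule is anonymous, so if it were some $P^\theta$, then $\theta$ would be constant and the centre of a path would receive $1/2$.
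\end{remark}

\subsection{Weights attached to the players}
We now identify the values $Y^w$ among the values $P^\theta$, again without mentioning weights. The first axiom follows from Weighted Link Anonymity for any $w$. It says that when the links are interchangeable, no player gains while another loses.

\begin{axiom}\textbf{Sign Link Anonymity:}
If $v$ is link anonymous on $g$, then $Y_i(g,v)\,Y_j(g,v)\ge0$ for all $i,j\in N$.
\end{axiom}

\begin{lemma}\label{lem:SLA}
The value $P^\theta$ satisfies Sign Link Anonymity if and only if $\theta(l)$ is the same for all links $l$.
\end{lemma}
\begin{proof}
Let $\theta(l)$ be constant and let $v$ be link anonymous on $g$. For $h\subseteq g$, both $\lambda_h(v)$ and $\theta(h)$ depend only on $|h|$. So the numbers $x_l$ in Eq.~\eqref{eq:P} are equal for all $l\in g$, and the axiom holds.

Conversely, let $g=\{ij,jk\}$ and $v=2u_g-u_{ij}-u_{jk}$. Then $v$ is link anonymous on $g$ and $v(g)=0$. The axiom and Efficiency give
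\[
0=P^\theta_i(g,v)=\theta^i_{ij}\left(\frac{2}{\theta(ij)+\theta(jk)}-\frac1{\theta(ij)}\right).
\]
Thus $\theta(ij)=\theta(jk)$ for any two adjacent links, and $\theta(l)$ is constant.
\end{proof}

The second axiom concerns networks with two sides, such as buyers and sellers. If one side gains from the network without any of its members losing, then somebody on the other side must gain.

\begin{axiom}\textbf{Two-Sided Solidarity:}
Let $A\subseteq N$, and let every link of $g$ have exactly one player in $A$. If $Y_i(g,v)\ge0$ for all $i\in A$, with at least one strict inequality, then $Y_j(g,v)>0$ for some $j\notin A$.
\end{axiom}

\begin{lemma}\label{lem:TSS}
Let $n\ge4$. The value $P^\theta$ satisfies Two-Sided Solidarity if and only if there are positive numbers $w_i$ and $\mu_l$ such that $\theta^i_l=w_i\mu_l$ for all $i\in N$ and $l\in L_i$.
\end{lemma}
\begin{proof}
Let $\theta^i_l=w_i\mu_l$, and let $g$ and $A$ be as in the axiom. Eq.~\eqref{eq:P} gives
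\[
\sum_{i\in A}\frac{P^\theta_i(g,v)}{w_i}=\sum_{l\in g}\mu_lx_l=\sum_{j\notin A}\frac{P^\theta_j(g,v)}{w_j},
\]
and the axiom follows.

Conversely, put $\rho_{ij}=\theta^i_{ij}/\theta^j_{ij}$, so that $\rho_{ij}\rho_{ji}=1$. Take four distinct players and the cycle $g=\{ij,jk,km,mi\}$. Consider $v=\sum_{l\in g}t_lu_l$. Choose $t_{ij}$ so that $j$ receives $1$ from the link $ij$. Then choose $t_{jk}$, $t_{km}$ and $t_{mi}$ in turn so that the total payoffs of $j$, $k$ and $m$ are zero. Player $i$ receives $\rho_{ij}-\rho_{im}\rho_{mk}\rho_{kj}$, and all other players receive zero. The axiom for $A=\{i,k\}$, applied to $v$ and to $-v$, shows that $i$ also receives zero. Hence
\[
\rho_{ij}\rho_{jk}\rho_{km}\rho_{mi}=1.
\]
Multiply this identity by the two obtained from it by permuting $i,j,k$ cyclically. The factors that involve $m$ cancel, leaving $(\rho_{ij}\rho_{jk}\rho_{ki})^2=1$. So $\rho_{ij}\rho_{jk}\rho_{ki}=1$ for all distinct $i,j,k$. This is the product rule of Luce \cite{Luce}, which is also used in \cite{Ertemel} to recover Shapley weights. With $w_1=1$ and $w_i=\rho_{i1}$ for $i\neq1$, it gives $\rho_{ij}=w_i/w_j$. We may therefore put $\mu_{ij}=\theta^i_{ij}/w_i=\theta^j_{ij}/w_j$.
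\end{proof}

The next theorem gives a counterpart, free of weights, to each statement of Theorem~\ref{thm:source}.

\begin{theorem}\label{thm:class}
\textit{Let $n\ge4$, and let $\DD$ be $\HH$ or $\VV$. For an allocation rule $Y$ on $\GG\times\DD$, the following are equivalent.}
\begin{enumerate}[(a)]
\item \textit{$Y=Y^w$ for some $w\in\R^N_{++}$.}
\item \textit{$Y$ satisfies Efficiency, Ordinal Balance, Sign Link Anonymity and Two-Sided Solidarity.}
\item \textit{$Y$ satisfies Efficiency, Additivity, the Superfluous Link Property, Sign Link Anonymity and Two-Sided Solidarity.}
\end{enumerate}
\textit{The vector $w$ is unique up to a positive factor.}
\end{theorem}
\begin{proof}
The system $\theta^i_l=w^i_l$ has $\theta(l)=1$, and it has the product form with $\mu_{ij}=1/(w_i+w_j)$. So (a) implies (c) by Lemmas~\ref{lem:exist}, \ref{lem:SLA} and \ref{lem:TSS}.

Assume (b). By Theorem~\ref{thm:main}, $Y=P^\theta$. By Lemma~\ref{lem:SLA}, we may scale $\theta$ so that $\theta(l)=1$ for all $l$. By Lemma~\ref{lem:TSS}, $\theta^i_l=w_i\mu_l$. Hence $\mu_{ij}=1/(w_i+w_j)$ and $\theta^i_l=w^i_l$, which is (a). The ratio $w_i/w_j$ is that of the payoffs of $i$ and $j$ in $(\{ij\},u_{ij})$, so $w$ is unique up to a factor.

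Assume (c). By Efficiency and Sign Link Anonymity,
\begin{equation}\label{eq:zero}
Y(g,v)=0\quad\text{whenever $v$ is link anonymous on $g$ and $v(g)=0$.}
\end{equation}
We begin with the usual reduction to unanimity functions \cite{Nouweland}. Let $u_h\in\DD$. If $h\not\subseteq g$, then $Y(g,tu_h)=0$ by \eqref{eq:zero}. If $h\subseteq g$, deleting the superfluous links one at a time gives $Y(g,tu_h)=Y(h,tu_h)$.

For a link $l=ij$, the function $t\mapsto Y_i(l,tu_l)$ is additive. It is nonnegative for $t\ge0$ by Efficiency and Sign Link Anonymity. Hence it equals $\theta^i_lt$ for some $\theta^i_l\ge0$, and $\theta^i_l+\theta^j_l=1$. Two-Sided Solidarity at $(l,u_l)$ shows that both numbers are positive. Thus $\theta$ is a weight system with $\theta(h)=|h|$. Now apply \eqref{eq:zero} on $h$ to the function $tu_h-\frac t{|h|}\sum_{l\in h}u_l$. By Additivity,
\[
Y_i(h,tu_h)=\frac t{|h|}\sum_{l\in h_i}\theta^i_l=P^\theta_i(h,tu_h).
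\]
Additivity then gives $Y=P^\theta$, and (b) follows from Lemma~\ref{lem:exist}.
\end{proof}

\begin{remark}
The axioms are independent in Theorem~\ref{thm:main} and in both lists of Theorem~\ref{thm:class}. Fix $w$ with $w_1\ne w_2$. Among the six axioms of Theorem~\ref{thm:class}, each rule below violates only those named.
\begin{itemize}
\item The rule $2Y^w$ violates Efficiency.
\item The rule that equals $Y^w$ when $g=g_N$, and the position value otherwise, violates Ordinal Balance and the Superfluous Link Property.
\item The rule that equals $Y^w$ when $v=u_{12}$, and the position value otherwise, violates Ordinal Balance and Additivity. It satisfies Sign Balance, which therefore cannot replace Ordinal Balance in Theorem~\ref{thm:main}.
\item The value $P^\theta$ with $\theta^i_l=\mu_l$, for a nonconstant $\mu$, violates Sign Link Anonymity.
\item The value $P^\theta$ with $\theta^1_{12}=1/3$, $\theta^2_{12}=2/3$ and all other weights $1/2$ violates Two-Sided Solidarity.
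\end{itemize}
\end{remark}

\section{An extension to hypergraphs}
The position value for hypergraph communication situations is studied in \cite{NBT}, and Shan and Zhang \cite{Shan} characterize it by Component Balance and a linear balance equation. Weighted versions on hypergraphs are proposed as a topic for further work in \cite{Kakoty}. Our argument covers the hypergraphs in which every link leaves out at least two players.

Let $\mathcal L$ be a family of subsets of $N$, the feasible links, each with at least two members. A network is now a subset of $\mathcal L$. We read $g_N$ as $\mathcal L$, and $L_i$ as the set of feasible links that contain $i$. A nonempty network is connected if any two of its links are joined by a chain of its links in which consecutive links meet. The definitions of $\DD$, of an allocation rule, of Efficiency, of Ordinal Balance and of $P^\theta$ then apply as they stand.

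\begin{theorem}\label{thm:hyper}
\textit{Let $n\ge4$. Suppose that $\mathcal L$ contains every pair of players and that each member of $\mathcal L$ has at most $n-2$ players. An allocation rule satisfies Efficiency and Ordinal Balance if and only if it equals $P^\theta$ for a weight system $\theta$. The system is unique up to a common positive factor.}
\end{theorem}
\begin{proof}
The proof in Lemma~\ref{lem:exist} that $P^\theta$ satisfies the two axioms does not involve the sizes of the links. In Lemmas~\ref{lem:compare}--\ref{lem:weights}, the only property of $\DD$ used is that it is a linear space containing $u_h$ for every connected $h$. The auxiliary links $l(j)$ and $im$ are pairs, so they are feasible. The only step that needs all links to be pairs is the proof of Eq.~\eqref{eq:span}, which we now complete.

Put $W=M_{ij}+\R d$. The argument of Lemma~\ref{lem:hyperplane} shows that $W$ contains the unit vector of each coordinate whose link is a pair. Let $l\in L_i\cup L_j$ have at least three members.

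Suppose first that $j\in l$ and $i\notin l$. The network $h=\{l,ij\}$ is intermediate, since it has $|l|+1\le n-1$ players. Outside the coordinates of pairs, the only nonzero entry of $e_{ij}(h,p^h)$ is at $\Delta_lY_i$. So $W$ contains the unit vector of this coordinate. The case $i\in l$, $j\notin l$ is symmetric.

Suppose next that $i,j\in l$, and choose $k\in l\setminus\{i,j\}$. The networks $\{l\}$ and $\{l,ik\}$ are intermediate. Their vectors $e_{ij}(h,p^h)$ are supported on the coordinates $(\Delta_lY_i\,;\,\Delta_lY_j,\Delta_{ik}Y_j)$, with sign patterns $(+\,;\,+,0)$ and $(+\,;\,+,+)$. If the two vectors were proportional in their first two entries, $M_{ij}$ would contain the unit vector of $\Delta_{ik}Y_j$, which is one-sided. So they are independent in these entries, and $W$ contains the unit vectors of $\Delta_lY_i$ and $\Delta_lY_j$.

This proves Eq.~\eqref{eq:span}, and $Y=P^\theta$ follows as in Theorem~\ref{thm:main}. The weights on pairs are determined up to a factor as before. For a larger link $l$, choose $j\in l$ and $i\notin l$, and let $h=\{l,ij\}$. The payoff $Y_i(h,u_h)=\theta^i_{ij}/(\theta(ij)+\theta(l))$ determines $\theta(l)$, and then $\theta^k_l=\theta(l)Y_k(l,u_l)$ for each $k\in l$.
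\end{proof}

\section{Conclusions}
For Network games with at least four players, an efficient rule that balances link contributions ordinally also balances them linearly, with positive weights that can be read from paths with one or two links. Anonymity then yields the position value, and two sign conditions yield the weighted position values of \cite{Kakoty} with positive weights.

Three cases are not covered. A zero weight violates Ordinal Balance already on a single link, so a weaker axiom would be needed to admit it. Our proof uses the unanimity functions of all connected networks, so it does not apply directly to the smaller domain of communication situations. Finally, we do not know whether Theorem~\ref{thm:hyper} remains true when links with $n-1$ or $n$ members are feasible.

\end{document}
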